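# Polynomial-Time Nash Learning from Human Feedback with a z-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash Learning from Human Feedback (NLHF) is usually implemented by taking gradient steps on logits, using responses sampled from the current policy. The known guarantee for proximal self-play of this kind is exponential in the inverse regularization strength $1/\beta$. We show that exponential slowness is real. On games with $n$ responses, Online IPO can need $e^{\Omega(n)}$ steps, and so can Nash Prox under every constant tuning with a standard step-size bound. The cause is the growth of the softmax normalizer. We then add a penalty on the log-normalizers, a version of the z-loss used in pre-training, which every policy can satisfy exactly. With this penalty, Online IPO reaches an $\varepsilon$-equilibrium in the last iterate, with high probability, after polynomially many single comparisons. The bound is uniform over $\beta\in[0,1]$ and holds for tabular autoregressive policies. The method uses no projection, importance weights, off-policy samples, inner loop or growing batches. The same penalty gives REINFORCE near-optimal regret against an adversary.

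## 1 Introduction

Human preferences need not be transitive, so they need not come from a reward. NLHF therefore seeks the equilibrium of a symmetric zero-sum preference game, regularized toward a reference policy by a Kullback–Leibler (KL) penalty of strength $\beta$ (Dudík et al., 2015; Munos et al., 2024). Its basic algorithm, Online IPO (Calandriello et al., 2024), samples two responses, compares them, and takes a gradient step on the logits.

**Small regularization.** Tiapkin et al. (2025) prove that this method converges when $\beta$ is large enough. They remove the restriction with a proximal anchor, obtaining the algorithm PP–SPG and its practical version Nash Prox. For softmax policies, however, their gradient-dominance constant contains a factor of at most $e^{-2/\beta}$, while their experiments use $\beta\le10^{-2}$. This leaves open whether on-policy gradient self-play can solve a preference game in polynomial time, even in the tabular case.

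**Our approach.** We study a quantity that the policy does not depend on: the softmax normalizer. When a likely response beats an unlikely one, its logit rises, and all unlikely responses are suppressed together. A good response among them then receives almost no further updates. An anchor does not prevent this in general, but a penalty on the log-normalizer does. For autoregressive policies, the appropriate penalty ties each log-normalizer to the logit of the preceding token.

**Contributions.**

- We prove exponential lower bounds for Online IPO and its anchored variants (Theorem 1).
- We prove that Online IPO with a z-loss converges in the last iterate in polynomial time. This holds for every tabular autoregressive policy class and every $\beta\in[0,1]$, including the unregularized game (Theorem 2).
- We prove a regret bound against arbitrary opponents that is optimal up to logarithms and the square root of the response length, for a balanced initialization (Theorem 3).

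## 2 Related work

**Nash Learning from Human Feedback.** The closest work is Tiapkin et al. (2025). Other guarantees use updates in policy space (Munos et al., 2024), uniformly sampled responses (Zhou et al., 2025), or explicit exploration (Nan et al., 2026).

**Policy gradient methods.** Mei et al. (2020) showed that softmax gradients escape slowly from poor initializations, and Li et al. (2021) proved an exponential lower bound in Markov decision processes. Ren and Sutherland (2025) describe a related squeezing effect in fine-tuning. Theorem 1(a) uses a mechanism of this family; Theorem 1(b) uses a preference cycle to defeat the anchor as well.

Hennes et al. (2020) exhibited the poor adaptivity of softmax gradients in games and proposed bypassing the softmax Jacobian. Zeng et al. (2022) and Kalogiannis and Farina (2025) analyze alternating regularized updates, with guarantees that rely on lower bounds on action probabilities. Agarwal et al. (2021) obtain polynomial single-agent rates by adding a log-barrier on the policy.

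**Normalizer penalties and log-barriers.** Penalizing the log-normalizer is known as self-normalization (Devlin et al., 2014) or the z-loss (Chowdhery et al., 2023). Our autoregressive version uses the flow-consistency condition of Bengio et al. (2021).

Gradient flow under the map $x=e^\theta$ is log-barrier mirror flow (Amid and Warmuth, 2020; Ghai et al., 2022). Updates of this type were used for bandits by Foster et al. (2016) and Denisov and Walton (2020). Adding a small regularizer to obtain last-iterate convergence from bandit feedback is also established (Cai et al., 2023; Fiegel et al., 2026). We borrow the log-barrier potential and that regularization strategy. The new step is Lemma 1, which shows that plain stochastic gradients of an on-policy loss satisfy the mirror-descent inequality on any tree, without the flow constraints being enforced.

## 3 Setting

We fix a prompt and a set $\mathcal Y$ of $n\ge2$ responses. Preferences satisfy $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$, so the matrix $A(y,y')=\mathcal P(y\succ y')-\frac12$ is skew-symmetric. A comparison returns a Bernoulli label $\hat p$ with mean $\mathcal P(y\succ y')$.

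**Regularized preference game.** Let $\nu$ be a full-support reference policy with smallest probability $\nu_{\min}$, and let $\beta\in[0,1]$. The suboptimality of a policy is
$$
\operatorname{SubOpt}_\beta(\pi)=\max_q\big\{\langle q,A\pi\rangle-\beta\,\mathrm{KL}(q\|\nu)+\beta\,\mathrm{KL}(\pi\|\nu)\big\}.
$$
For $\beta>0$ it vanishes only at the equilibrium $\pi^\star$, where the vector $A\pi^\star-\beta\log(\pi^\star/\nu)$ is constant.

**Autoregressive policies.** Responses are the leaves of a prefix tree with root $o$, depth at most $H$, and $d$ non-root nodes. A non-root node $v$ has a parent $v^-$ and a logit $\theta_v$, and
$$
\pi_\theta(v\mid v^-)=\frac{e^{\theta_v}}{Z_{v^-}},\qquad Z_s=\sum_{v:\,v^-=s}e^{\theta_v}.
$$
The ordinary softmax is the case $H=1$, $d=n$.

**Additional notation.** We write $s\prec v$ if $s$ is a proper ancestor of $v$. Sums over $v$ run over non-root nodes. Sums over $s$ run over internal nodes, including the root. For a policy $q$, let $q_v$ be the probability of the prefix $v$. We write $\Delta x_t=x_{t+1}-x_t$, and $\tilde O$ hides logarithmic factors.

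## 4 Self-Play Policy Gradients with a Proximal Anchor

Start from $\theta_0=\bar\theta_0$ with $\pi_{\theta_0}=\nu$. In round $t$, draw $y,y'$ independently from $\pi_t=\pi_{\theta_t}$, observe $\hat p$, and set
$$
\hat a=\hat p-\tfrac12-c_y+c_{y'},\qquad 
c_y=\beta\log\frac{\pi_t(y)}{\nu(y)}+\lambda\log\frac{\pi_t(y)}{\pi_{\bar\theta_t}(y)}.
$$
Then update
$$
\theta_{t+1}=\theta_t+\frac{\gamma_t\hat a}{2}\big(\nabla\log\pi_t(y)-\nabla\log\pi_t(y')\big),\qquad 
\bar\theta_{t+1}=(1-\kappa_t)\bar\theta_t+\kappa_t\theta_{t+1}. \tag{1}
$$
The gradient may be averaged over a batch or replaced by its expectation. Up to a rescaling of the step size, (1) is Online IPO when $\lambda=0$ and Nash Prox when $\lambda>0$. Taking $\kappa_t\in\{0,1\}$ gives the gradient updates of PP–SPG.

### 4.1 Lower Bounds

**Theorem 1 (Exponential time).** There are absolute constants $c,C>0$ such that, for each $n\ge C$, some reference policy with $\nu_{\min}\ge c/n$ has the following properties for $H=1$.

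**(a)** Suppose $\beta\le1/n$ and $\ell:=\min\{n,1/(\beta+\lambda)\}\ge C$. There is a transitive preference game such that, for all steps $\gamma_t\in[0,1]$, rates $\kappa_t\in[0,1]$ and batch sizes, including exact gradients,
$$
\mathbb P\big(\operatorname{SubOpt}_\beta(\pi_t)\ge\tfrac14\ \text{ for all }t\le e^{c\ell}\big)\ge0.9.
$$

**(b)** Suppose $\beta\le n^{-2}$. For all constant parameters $\lambda\ge0$, $\kappa\in(0,1]$ and $0<\gamma\le1/(1+\lambda)$, there is a preference game on which the exact-gradient iterates satisfy
$$
\operatorname{SubOpt}_\beta(\pi_t)\ge n^{-2}\qquad\text{for all }t\le e^{cn}.
$$

The proof is in Appendix A. Tiapkin et al. use $\lambda=10\beta$ in their language-model experiments. For that choice and $n=\lfloor1/\beta\rfloor$, part (a) gives $e^{\Omega(1/\beta)}$ steps of (1) under every anchor schedule. Part (b) shows that constant hyperparameters cannot be tuned, as functions of $n$, $\beta$, $\nu$ and the accuracy, to give polynomial time.

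**Why does self-play stall?** The reference has one likely response and a tail containing one good response. Each defeat of a tail response raises the likely logit. In $T$ rounds, the total step size spent on the tail is therefore only $O(\log T)$, and the good response receives a $1/n$ share of it. A strong anchor slows this collapse. In part (b), however, the good response loses to the rest of the tail, so the extra time is spent suppressing it.

## 5 Self-Play Policy Gradients with a z-Loss

### 5.1 The z-IPO Method

Give the root a non-trainable logit $\theta_o$, called the *target*, and define
$$
z_s=\log Z_s-\theta_s,\qquad \mathcal Z(\theta;y)=\sum_{s\prec y}|z_s|.
$$
For $H=1$ and $\theta_o=0$, this is $|\log Z|$. It is computed from the same logits as $\log\pi_\theta(y)$. Every full-support policy $q$ has zero penalty at $\theta_v=\theta_o+\log q_v$.

For a response $y$ and a reward $\rho\in[-R,R]$, define the penalized REINFORCE direction
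$$
g(y,\rho)=\rho\,\nabla\log\pi_\theta(y)-12R\,\nabla\mathcal Z(\theta;y),
$$
with the convention $\operatorname{sgn}(0)=0$.

The **z-IPO** method uses $R=3+\beta\log(1/\nu_{\min})$ and no anchor. It computes $\hat a$ as in Section 4, with
$$
c_y(\pi)=\max\{\beta\log(\pi_y/\nu_y),-2\},
$$
so that $|\hat a|\le R$. Its update is
$$
\theta_{t+1}=\theta_t+\frac\gamma2\big(g(y,\hat a)+g(y',-\hat a)\big),\qquad \theta_{o,t}=-\gamma\tau t. \tag{2}
$$
The target is fixed if $\tau=0$ and falls slowly if $\tau>0$. The clipping in $c_y$ is inactive at the equilibrium and along the trajectories of Theorem 1.

We allow any initialization with $-\log B\le\theta_{0,v}\le0$, and put $d_0=d+HB$. To start at $\nu$, one can take $B$ to be the largest ratio between the reference probabilities of two sibling tokens.

### 5.2 Theoretical Guarantees

**Theorem 2 (Polynomial last-iterate convergence).** Let $\beta\in[0,1]$, $\varepsilon,\delta\in(0,1)$ and $\tau=\varepsilon/(9d)$. With the constant step size given in (12), z-IPO satisfies $\operatorname{SubOpt}_\beta(\pi_T)\le\varepsilon$ with probability at least $1-\delta$, for every preference game, after
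$$
T=\tilde O\left(\frac{R^2H^2d^2d_0}{\varepsilon^2}\Big(d_0+\frac{H}{\varepsilon\max\{\beta,\varepsilon\}}\Big)\right)
$$
rounds of one comparison each. The same bound holds with batches or exact gradients.

On the games of Theorem 1 we have $H=1$, $d_0=O(n)$ and $R=O(1)$. In particular, the time to constant accuracy in part (a), with $\lambda=0$, drops from $e^{\Omega(n)}$ to $\tilde O(n^4)$.

A fixed target already gives polynomial time if the method is stopped at a random round.

**Theorem 3 (Fixed target).** Let $\tau=0$, $W_T=HB+d\log(nT)$ and $\gamma=\sqrt{W_T/(1400R^2HT)}$.

**(a)** Let $R\ge1$. Run $\theta_{t+1}=\theta_t+\gamma g(y_t,r_t(y_t))$ with $y_t\sim\pi_t$, where $r_t\in[-R,R]^{\mathcal Y}$ may depend arbitrarily on the past. For every policy $q$,
$$
\mathbb E\sum_{t<T}\langle q-\pi_t,r_t\rangle\le77R\sqrt{HW_TT}.
$$

**(b)** For $\beta\in(0,1]$ and $\hat t$ uniform on $\{0,\dots,T-1\}$, z-IPO satisfies
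$$
\mathbb E\operatorname{SubOpt}_\beta(\pi_{\hat t})\le100R\beta^{-2}\sqrt{HW_T/T}.
$$

If every internal node branches and $B=1$, the bound in (a) is $\tilde O(R\sqrt{HnT})$. No algorithm improves on order $R\sqrt{nT}$ for $T\ge n$ (Auer et al., 2002).

Both theorems follow from one inequality. Adding a constant to every logit, including $\theta_o$, changes neither $\pi_\theta$ nor $z$. We may therefore keep $\theta_o=0$ and add $\gamma\tau$ to the other logits in each round. For a full-support comparator $q$, define
$$
\xi_v=q_ve^{-\theta_v},\qquad V_q(\theta)=\sum_v(\xi_v-1-\log\xi_v).
$$
With $\pi=\pi_\theta$, measure the failure of normalization along a response by
$$
w_v=\pi_ve^{-\theta_v},\qquad w_o=1,\qquad \mathcal D_y=\sum_{v\preceq y}|w_v-w_{v^-}|.
$$

**Lemma 1 (Descent lemma).** Let $R\ge1$, $\tau\in[0,1]$ and $\gamma\le1/(1400RH)$. Draw $y\sim\pi$ and $\rho\in[-R,R]$ with $\mathbb E[\rho\mid y]=r_y$. Set $\theta^+=\theta+\gamma(g(y,\rho)+\tau\mathbf 1)$. Then, for every $\theta$,
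$$
\mathbb EV_q(\theta^+)-V_q(\theta)\le\gamma\langle\pi-q,r\rangle-9\gamma R\langle q,\mathcal D\rangle+\gamma\tau\sum_v(1-\xi_v+2\gamma\tau\xi_v)+1400\gamma^2R^2H.
$$

*Sketch of the proof.* If $w\equiv1$, the first-order change of $V_q$ telescopes along each response to $\gamma\langle\pi-q,r\rangle$. Otherwise summation by parts leaves an error of at most $2\gamma R\langle q,\mathcal D\rangle$. The z-loss contributes exactly $-12\gamma R\langle q,\mathcal D\rangle$. Although the penalty is sampled under $\pi$, its contribution is weighted by $q$. It therefore pays for the error even on responses that the policy almost never generates. Appendix B gives the complete proofs.

**Why not simply renormalize?** Subtracting $\log Z$ from all logits leaves the policies produced by (1) unchanged. The gradient of $\log Z$, by contrast, is $\pi$. The z-loss thus takes the correction from the likely responses and leaves the rare ones almost untouched.

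**Why a falling target?** Logits of rarely sampled tokens stay in place, so they rise relative to a falling target. This acts as a log-barrier of weight $\tau$, and it supplies contraction even when $\beta=0$.

## 6 Conclusion

On-policy gradient self-play can take exponential time with or without a proximal anchor. A z-loss makes it polynomial, uniformly over $\beta\in[0,1]$.

The results have limits. They use one logit per prefix and do not cover shared neural parameters. For fixed $\beta>0$, the last-iterate bound scales as $\varepsilon^{-3}$, compared with $\varepsilon^{-2}$ and exponential constants in Tiapkin et al.; we obtain $\varepsilon^{-2}$ only at a random round. Theorem 1 does not cover a strong anchor combined with time-varying schedules or probability truncation. We have not tested the method empirically.

## Appendix A: Analysis of Anchored Self-Play

The responses are a likely response $L$, a good response $G$, and a set $\mathcal T$ of $N=n-2$ others. With $\eta=10^{-3}$, set
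$$
\nu_G=\nu_b=\eta\nu_L/N\qquad(b\in\mathcal T).
$$
Write $u=\theta-\theta_0$, $\bar u=\bar\theta-\theta_0$ and $\pi_{\mathcal T}=\sum_{b\in\mathcal T}\pi_b$. For $H=1$, a comparison changes only the two sampled logits, by opposite amounts.

### A.1 Proof of Theorem 1(a)

Let preferences follow a deterministic total order with $G$ first and $L$ second. Put $D=\ell/1000$.

Consider three types of pairs: $L$ with an element of $\mathcal T$; two elements of $\mathcal T$; and pairs containing $G$. Let $\Delta S_t^i$ be $\gamma_t/2$ times the fraction of the batch having type $i$, with $S_0^i=0$. For exact gradients, use probabilities in place of fractions. Let $\sigma$ be the first time that $S^1>D$, $S^2>1$ or $S^3>1$.

**Step 1: Bounds before $\sigma$.** By induction, $\|u\|_\infty$ and $\|\bar u\|_\infty$ are at most $D+2$. Indeed, this bound gives
$$
|c_y-c_{y'}|\le4(\beta+\lambda)(D+2)\le\tfrac14,
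$$
so the winner of each comparison between distinct responses has advantage in $[\frac14,\frac34]$. Consequently,
$$
u_L\ge S^1/4-1,\qquad u_G\le1,\qquad u_b\le1,\qquad \sum_{b\in\mathcal T}u_b\ge-(D+1)\ge-N.
$$
Jensen's inequality gives $\sum_be^{u_b}\ge N/e$. Hence
$$
\pi_{\mathcal T}/\pi_L\le e^2\eta\,e^{-S^1/4},\qquad \pi_G\le e^2\pi_{\mathcal T}/N,\qquad \pi_L\ge\tfrac12.
$$
Playing $G$ shows that
$$
\operatorname{SubOpt}_\beta(\pi_t)\ge\tfrac12(1-\pi_G)-\beta\log(1/\nu_G)\ge\tfrac14\qquad(t<\sigma).
$$

**Step 2: $\sigma$ is large.** Let $\mathbb E_t$ denote expectation given the past. For $t<\sigma$,
$$
\mathbb E_t\Delta S^1=\gamma_t\pi_L\pi_{\mathcal T}\le e^{-S^1/4},\qquad 
\mathbb E_t\Delta S^2\le4\eta e^{-S^1/4}\,\mathbb E_t\Delta S^1,\qquad 
\mathbb E_t\Delta S^3\le\frac{15}{N}\,\mathbb E_t\Delta S^1.
$$
Since $\Delta S^1\le\frac12$, we have $e^{\Delta S^1/4}-1\le\Delta S^1$ and $\sum_te^{-S_t^1/4}\Delta S_t^1\le5$. At time $\min\{\sigma,T\}$, therefore,
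$$
\mathbb Ee^{S^1/4}\le1+T,\qquad \mathbb ES^2\le20\eta,\qquad \mathbb ES^3\le15(D+1)/N.
$$
Markov's inequality yields
$$
\mathbb P(\sigma\le T)\le(1+T)e^{-D/4}+20\eta+15(D+1)/N.
$$
This is below $0.1$ when $T\le e^{D/8}$ and $\ell$ is large. ∎

### A.2 Proof of Theorem 1(b)

Choose a large constant $M$, then a small constant $c_1\le1$, and finally take $n$ large. Constants in $O$, $\lesssim$ and $\asymp$ are independent of these choices and of the tuning.

If $\lambda<M/n$, part (a) applies with $\ell\ge n/(M+1)$, and the exact-gradient iterates are deterministic. So assume $\lambda\ge a:=M/n$. Use the cyclic game
$$
A(L,b)=a,\qquad A(G,L)=a,\qquad A(b,G)=\tfrac12\qquad(b\in\mathcal T),
$$
with ties within $\mathcal T$.

Put $D=c_1/a$, $h=u-\bar u$ and $K=\gamma\lambda(1-\kappa)/\kappa$. The exact update is $\Delta u_i=\gamma\pi_i(f_i-\langle\pi,f\rangle)$, where $f=A\pi-\beta u-\lambda h$. With $\Delta\bar u_{-1}=0$, the anchor satisfies
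$$
h_{t+1}=(1-\kappa)(h_t+\Delta u_t),\qquad 
\Delta\bar u_t=\kappa(h_t+\Delta u_t),\qquad 
\gamma\lambda h_t=K\Delta\bar u_{t-1}. \tag{3}
$$
We prove by induction that, for $t\le e^D-1$,
$$
0\le\lambda h_L\le2a,\qquad |\lambda h_G|\le1,\qquad 0\le u_L\le D,\qquad -D\le u_G\le1. \tag{4}
$$

**Step 1: Reduced dynamics.** Assume (4). The coordinates in $\mathcal T$ are equal by symmetry, and both $u$ and $h$ sum to zero. Thus $|u_b|\le2D/N\le1$ and $\lambda|h_b|=O(1/n)$. Also $\beta\|u\|_\infty=O(1/n)$ and $0\le h_L\le2$. It follows that
$$
\pi_L\ge\tfrac12,\qquad \pi_{\mathcal T}\asymp e^{-u_L}\asymp e^{-\bar u_L},\qquad \chi:=\pi_Ge^{-u_G}\asymp\pi_{\mathcal T}/n.
$$
Direct substitution gives
$$
f_L-f_b=a-\lambda h_L+O(1/n),\qquad f_L-f_G=O(1),\qquad \langle\pi,f\rangle=-\pi_L\lambda h_L+O(1/n).
$$
For large $M$, we obtain
$$
\Delta u_L=\gamma\pi_L\pi_{\mathcal T}(a_t-\lambda h_L),\qquad 
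\Delta u_G=\gamma\pi_G(a_t'-\pi_{\mathcal T}/2-\lambda h_G), \tag{5}
$$
where $a_t\in[a/2,2a]$ and $|a_t'|\le4a$.

**Step 2: All bounds except $u_G\le1$.** Since $\gamma\lambda\le1$, the number $\lambda(h_L+\Delta u_L)$ is a convex combination of $\lambda h_L$ and $a_t$. Similarly, $\lambda(h_G+\Delta u_G)$ is a convex combination of $\lambda h_G$ and $a_t'-\pi_{\mathcal T}/2$. By (3), the first two bounds in (4) persist, $\bar u_L$ is nondecreasing, and $u_L\ge0$.

By (5), each of $e^{u_L}$ and $e^{-u_G}$ increases by at most $1$ per round. This gives $u_L\le D$ and $u_G\ge-D$.

**Step 3: Time spent on the tail.** Summing the first equation of (5) and using (3),
$$
\sum_{i\le t}\gamma a_i\pi_{L,i}\pi_{\mathcal T,i}=u_{L,t+1}+K\sum_{i\le t}\pi_{L,i}\pi_{\mathcal T,i}\,\Delta\bar u_{L,i-1}.
$$
The last sum is comparable to $\sum_{i\le t}e^{-\bar u_{L,i}}\Delta\bar u_{L,i-1}$, which is at most $1$.

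Let $t_1$ be the first time that $\bar u_L\ge1$. Since $\bar u_{L,t_1}\le u_{L,t_1}\le4$, the same sum is at least $e^{-4}$ at $t=t_1$. Therefore
$$
\sum_{i\le t}\gamma\chi_i\lesssim\frac{D+K}{an},\qquad \gamma t_1\gtrsim\frac Ka, \tag{6}
$$
where the second estimate applies if $t_1$ has been reached.

**Step 4: $G$ does not recover.** Before $t_1$ we have $\pi_{\mathcal T}\gtrsim1$, so $a_t'-\pi_{\mathcal T}/2<0$. Up to and including time $t_1$, it follows that $h_G\le0$, that $\bar u_G$ is nonincreasing, and that $-D\le u_G\le\bar u_G\le0$.

For $t\ge t_1$, convexity of the exponential, (3) and (5) give
$$
e^{-u_{G,t}}\ge1+\sum_{i<t}\chi_i\big[\gamma(\pi_{\mathcal T,i}/2-4a)+K\Delta\bar u_{G,i-1}\big].
$$
Let $J_t=\sum_{i<t}|\Delta\bar u_{G,i-1}|$. By (6), there is an absolute $c_2>0$ such that
$$
e^{-u_{G,t}}\ge1+\frac{2c_2K}{an}-O\Big(\frac{D+K+KJ_t}{n}\Big). \tag{7}
$$

We claim that $e^{-u_{G,t}}\ge\frac12+c_2K/(an)$ for $t\ge t_1$. Suppose this holds at the times $t_1\le i<t$. Then (5), (6) and $an\ge1$ imply
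$$
\sum_{t_1\le i<t}|\Delta u_{G,i}|\lesssim\frac{(D+K)/(an)}{1/2+c_2K/(an)}\lesssim D.
$$
By (3), $|\Delta\bar u_{G,i}|+|h_{G,i+1}|\le|h_{G,i}|+|\Delta u_{G,i}|$. Both $|h_{G,t_1}|$ and the variation of $\bar u_G$ up to $t_1$ are at most $D$. Hence $J_t=O(D)$.

The error term in (7) is now $O(c_1(1+K)/(an))$. For small $c_1$, this proves the claim at time $t$. The claim gives $u_G\le\log2$ and completes the induction (4).

**Step 5: Suboptimality.** We have $\pi_G=O(\pi_{\mathcal T}/n)$ throughout. If $\pi_{\mathcal T}\le a$, playing $G$ gains at least
$$
a\pi_L-a/2-\beta\log(1/\nu_G)\ge n^{-2}.
$$
If $\pi_{\mathcal T}>a$, playing $L$ gains at least
$$
a(\pi_{\mathcal T}-\pi_G)-\beta\log(1/\nu_L)\ge a^2/2-\beta\ge n^{-2}.
$$
Since $D=c_1n/M$, the theorem follows. ∎

## Appendix B: Analysis of z-IPO

### B.1 Proof of Lemma 1

Set $\zeta_s=12R\operatorname{sgn}(z_s)$ at internal nodes and $\zeta_y=0$ at leaves. Differentiation gives
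$$
g_v=(\rho+\zeta_v)\mathbf 1\{v\preceq y\}-(\rho+\zeta_{v^-})\,\pi(v\mid v^-)\,\mathbf 1\{v^-\preceq y\}.
$$
In particular,
$$
|g_v|\le26R,\qquad \|g\|_1\le26RH,\qquad \mathbb Eg_v^2\le676R^2\pi_v. \tag{8}
$$
At every node, let $Q$ be the mean of $r_y$ under $\pi$ conditioned on passing through that node, and put $U=Q+\zeta$. Then $\mathbb Eg_v=\pi_v(U_v-U_{v^-})$ and $U_y=r_y$.

**Step 1: First-order term.** Since $\partial_vV_q=1-\xi_v$,
$$
\langle\nabla V_q,\mathbb Eg\rangle=\sum_v(\pi_v-q_vw_v)(U_v-U_{v^-}).
$$
The part weighted by $\pi_v$ telescopes to $\langle\pi,r\rangle-U_o$. For each response $y$, summation by parts gives
$$
\sum_{v\preceq y}w_v(U_v-U_{v^-})=r_y-U_o+\sum_{v\preceq y}(w_v-w_{v^-})(r_y-Q_{v^-}-\zeta_{v^-}).
$$
The definition of $w$ gives $w_v=w_{v^-}e^{-z_{v^-}}$. Therefore
$$
-(w_v-w_{v^-})\zeta_{v^-}=12R\,|w_v-w_{v^-}|.
$$
As $|r_y-Q_{v^-}|\le2R$, the last sum is at least $10R\mathcal D_y$. Averaging over $y\sim q$,
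$$
\langle\nabla V_q,\mathbb Eg\rangle\le\langle\pi-q,r\rangle-10R\langle q,\mathcal D\rangle.
$$
The shift $\tau\mathbf 1$ contributes a further $\tau\sum_v(1-\xi_v)$.

**Step 2: Second-order term.** Let $x=\theta^+-\theta$. By (8), $|x_v|\le1$, so
$$
0\le V_q(\theta^+)-V_q(\theta)-\langle\nabla V_q,x\rangle\le\sum_v\xi_vx_v^2. \tag{9}
$$
We have $x_v^2\le2\gamma^2(g_v^2+\tau^2)$ and $\xi_v\pi_v=q_vw_v$. Also $|w_v-1|\le\mathcal D_y$ whenever $v\preceq y$. The expectation of the right side of (9) is thus at most
$$
1352\gamma^2R^2H\big(1+\langle q,\mathcal D\rangle\big)+2\gamma^2\tau^2\sum_v\xi_v.
$$
Adding the two steps and using $1400\gamma RH\le1$ proves the lemma. ∎

**Application to self-play.** Define
$$
r(\pi)=A\pi-c(\pi),\qquad\text{so that }\|r(\pi)\|_\infty\le R.
$$
In (2), both $(y,\hat a)$ and $(y',-\hat a)$ meet the hypothesis of Lemma 1. Their mean reward vector is $r(\pi)+\langle\pi,c(\pi)\rangle\mathbf 1$, and the constant cancels against $\pi-q$. Since $V_q$ is convex in $\theta$, the inequality holds for (2) with $r=r(\pi)$. By Jensen's inequality it also holds for batches and exact gradients.

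### B.2 A Bound on Suboptimality

**Lemma 2.** Let $p$ have full support and put $f=Ap-\beta\log(p/\nu)$. For every policy $\pi$,
$$
\operatorname{SubOpt}_\beta(\pi)\le\max_q\langle q-\pi,f\rangle+\beta\,\mathrm{KL}(\pi\|p)+\min\Big\{\|\pi-p\|_1,\frac{\|\pi-p\|_1^2}{8\beta}\Big\}.
$$
When $\beta=0$, the second entry of the minimum is omitted.

*Proof.* By skew-symmetry, the expression maximized in $\operatorname{SubOpt}_\beta(\pi)$ equals
$$
\langle q-\pi,f\rangle+\beta\,\mathrm{KL}(\pi\|p)+\langle q-p,A(\pi-p)\rangle-\beta\,\mathrm{KL}(q\|p).
$$
Put $x=\|q-p\|_1\in[0,2]$. By Pinsker's inequality, the last two terms sum to at most $\frac12x\|\pi-p\|_1-\frac\beta2x^2$. Maximize over $x$. ∎

### B.3 Proof of Theorem 2

**Step 1: The comparator.** The map
$$
\pi\mapsto\arg\max_q\Big\{\langle q,r(\pi)\rangle+\tau\sum_v\log q_v\Big\}
$$
is single-valued and continuous on the closed simplex, because $r$ is continuous there. By Brouwer's theorem it has a fixed point $p$, which has full support.

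Put $m_y=\tau\sum_{v\preceq y}1/p_v$. Then $r(p)+m$ is constant. Averaging under $p$ identifies the constant:
$$
r_y(p)+m_y=\langle p,r(p)\rangle+\tau d. \tag{10}
$$
Since $\tau d\le1$, this gives $0\le m_y\le3R$ and $p_v\ge\tau/(3R)$. Writing $V_t=V_p(\theta_t)$, we obtain
$$
V_0\le W:=HB+d\log(3R/\tau).
$$
Moreover, $\langle p,r(p)\rangle\le-\beta\,\mathrm{KL}(p\|\nu)\le0$. Equation (10) then gives $c_y(p)\ge-\frac32$, so the clipping is inactive at $p$.

**Step 2: Drift.** Each $c_y$ is nondecreasing in $\pi_y$, and $A$ is skew-symmetric. By (10),
$$
\langle\pi-p,r(\pi)\rangle\le\langle\pi-p,r(p)\rangle=\tau\sum_v\Big(1-\frac{w_v}{\xi_v}\Big).
$$
In addition,
$$
\tau\sum_v|1-w_v|\le\sum_yp_ym_y\mathcal D_y\le3R\langle p,\mathcal D\rangle.
$$
For $w\ge0$ we have $w/\xi+3|1-w|\ge\min\{1/\xi,3\}$. Define $\psi(\xi)=\xi-2+\min\{1/\xi,3\}$. Lemma 1 yields
$$
\mathbb E_t\Delta V_t\le\gamma\tau\sum_v\big(-\psi(\xi_v)+2\gamma\tau\xi_v\big)+1400\gamma^2R^2H.
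$$
The inequality $\log\xi\ge1-1/\xi$ implies $\psi(\xi)\ge\min\{\xi-1-\log\xi,1\}$. Also $\xi\le\psi(\xi)+2$. With $\Gamma=27\gamma RH$, we conclude that
$$
\mathbb E_t\Delta V_t\le-\frac{\gamma\tau}{2}\min\{V_t,1\}+2\Gamma^2. \tag{11}
$$

**Step 3: Parameters and increments.** Set
$$
v_*=\frac{\varepsilon\max\{\beta,\varepsilon\}}{108H},\qquad 
\gamma=\frac{\tau\min\{v_*,1/(2W)\}}{2^{22}\,\iota R^2H^2},\qquad 
T=\Big\lceil\frac{16\,(2W+\log(1/v_*))}{\gamma\tau}\Big\rceil. \tag{12}
$$
Here $\iota$ is the least positive integer with $(T+1)2^{-\iota}\le\delta$. As $T$ grows linearly in $\iota$, this integer is logarithmic in the parameters, and $T$ has the stated order.

Define a deterministic envelope by
$$
k_0=2W,\qquad j_t=\min\{k_t,1\},\qquad k_{t+1}=\max\{v_*,\,k_t-\gamma\tau j_t/16\}.
$$
Then $k_T=v_*$, and
$$
\iota\Gamma^2\le2^{-12}\gamma\tau j_t^2/k_t. \tag{13}
$$

The inequality $\xi-1-\log\xi\ge(\xi-1)^2/(2\max\{\xi,1\})$ gives
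$$
X:=\max_v|1-\xi_v|\le2V_t+\sqrt{2V_t}.
$$
By (8), each step has $\ell_1$-norm at most $\Gamma$. Hence (9) and (13) show that, whenever $V_t\le k_t$,
$$
|\Delta V_t|\le\Gamma X+\Gamma^2(1+X)\le8\Gamma k_t/\sqrt{j_t}\le k_t/8. \tag{14}
$$

**Step 4: High probability.** Let $Y_t=(V_t/k_t)^\iota$, stopped when it first exceeds $1$. Before stopping there are two cases.

If $V_t\le k_t/4$, then (14) gives $V_{t+1}\le k_{t+1}/2$, so $Y_{t+1}\le2^{-\iota}$.

If $k_t/4<V_t\le k_t$, put $\varrho=\Delta V_t/V_t$. Equations (11), (13) and (14) give
$$
\mathbb E_t\varrho\le-\frac{\gamma\tau j_t}{4k_t},\qquad |\varrho|\le\frac{32\Gamma}{\sqrt{j_t}}.
$$
By Hoeffding's lemma and (13),
$$
\mathbb E_t(1+\varrho)^\iota\le\exp\Big(\iota\,\mathbb E_t\varrho+\frac{512\iota^2\Gamma^2}{j_t}\Big)\le\exp\Big(-\frac{\iota\gamma\tau j_t}{8k_t}\Big)\le\Big(\frac{k_{t+1}}{k_t}\Big)^\iota.
$$

In both cases $\mathbb E_tY_{t+1}\le Y_t+2^{-\iota}$. Since $Y_0\le2^{-\iota}$, Markov's inequality bounds the probability of stopping by time $T$ by $\delta$. Thus $V_T\le v_*$ with probability at least $1-\delta$.

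**Step 5: From the potential to suboptimality.** On this event, put $x_v=\theta_{T,v}-\log p_v$. Each term $e^{-x_v}-1+x_v$ is at most $1/108$. This forces $|x_v|\le1$, where the term is at least $x_v^2/3$. Hence $\|x\|_2^2\le3v_*$.

The log-ratio of $\pi_T(v\mid v^-)$ to $p(v\mid v^-)$ is bounded in absolute value by twice the largest $|x|$ among the children of $v^-$. These sets of children are disjoint along a response. By Cauchy–Schwarz,
$$
\|\log(\pi_T/p)\|_\infty\le\omega:=\sqrt{12Hv_*}=\tfrac13\sqrt{\varepsilon\max\{\beta,\varepsilon\}}.
$$
It follows that $\|\pi_T-p\|_1\le2\tanh(\omega/2)\le\omega$ and
$$
\mathrm{KL}(\pi_T\|p)\le\langle\pi_T-p,\log(\pi_T/p)\rangle\le\omega^2.
$$
By Step 1, the vector $f$ of Lemma 2 equals $r(p)$. Equation (10) gives $\langle q-\pi_T,f\rangle\le\langle\pi_T,m\rangle\le e^\omega\tau d$. Lemma 2 now yields
$$
\operatorname{SubOpt}_\beta(\pi_T)\le e^\omega\tau d+\beta\omega^2+\min\Big\{\omega,\frac{\omega^2}{8\beta}\Big\}\le\frac\varepsilon3+\frac\varepsilon9+\frac\varepsilon3\le\varepsilon.\qquad∎
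$$

### B.4 Proof of Theorem 3

**(a)** If $T<1400HW_T$, the claim follows from the trivial bound $2RT$. Otherwise the step size meets the hypothesis of Lemma 1.

Let $q'$ mix $q$ with the uniform policy, giving the latter weight $1/T$. Then $V_{q'}(\theta_0)\le W_T$, and replacing $q$ by $q'$ changes the regret by at most $2R$. Summing Lemma 1 bounds the regret by
$$
W_T/\gamma+1400\gamma R^2HT+2R\le77R\sqrt{HW_TT}.
$$

**(b)** By Appendix B.1, the same regret bound holds for z-IPO with $r_t=r(\pi_t)$. Take $q=p=\pi^\star$. The equilibrium equation gives
$$
\beta\log(p_y/\nu_y)=(Ap)_y+\beta\,\mathrm{KL}(p\|\nu)\ge-\tfrac12.
$$
So the clipping is inactive at $p$, the vector $r(p)$ is constant, and
$$
\langle p-\pi,r(\pi)\rangle=\sum_y(\pi_y-p_y)\big(c_y(\pi)-c_y(p)\big).
$$

Each summand is at least $\beta\big(\pi_y\log(\pi_y/p_y)-\pi_y+p_y\big)$. If $c_y(\pi)$ is not clipped, the difference is $\beta\big(p_y\log(p_y/\pi_y)-p_y+\pi_y\big)\ge0$. If it is clipped, then $\pi_y<p_y$ and the summand is at least $\frac32(p_y-\pi_y)$, which suffices because $\beta\le1$. Therefore
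$$
\langle p-\pi,r(\pi)\rangle\ge\beta\,\mathrm{KL}(\pi\|p).
$$
Lemma 2 and Pinsker's inequality give
$$
\operatorname{SubOpt}_\beta(\pi)\le\Big(\beta+\frac1{4\beta}\Big)\mathrm{KL}(\pi\|p)\le\frac{5}{4\beta^2}\langle p-\pi,r(\pi)\rangle.
$$
Averaging over $t<T$ and applying the regret bound completes the proof. ∎
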